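\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax Regret of Online Control for\\ Every Linear System and Every Policy Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online control, an action affects later costs through the state, so the attainable regret depends jointly on the system and on the benchmark policies. We determine this dependence for convex Lipschitz costs. For every known, possibly time-varying linear system, every disturbance set and every class of feedback policies, the minimax regret over $T$ rounds equals a Rademacher-type complexity up to a factor $O(\sqrt{\log T})$. The constants are absolute, and neither stability nor controllability is assumed. The lower bound superposes streams of linear costs whose totals the player cannot change once they have begun. The upper bound tracks a posterior mean by a greedy rule, whose optimality conditions produce streams of the same kind. For a class of $N$ policies, the complexity is, up to $O(\sqrt{\log N})$, a diameter defined by weighted Riccati recursions. We also give an explicit controller for each fixed choice of weights.
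\end{abstract}

\section{Introduction}
Online control extends online convex optimization (OCO) to decisions that act through a dynamical system \citep{agarwal2019}. A player and an adversary interact for $T$ rounds. In round $t$ the player sees a state $x_t\in\R^n$ and chooses an input $u_t\in\R^m$. The adversary then reveals a convex cost $c_t$ and a disturbance $w_t$ from a nonempty set $\W\subseteq\R^n$. The player pays $c_t(z_t)$, where $z_t=(x_t,u_t)$, and the state becomes
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+B_tu_t+w_t .
\end{equation}
The matrices and $x_1$ are known in advance. A policy $\pi$ chooses each input as a deterministic, possibly nonlinear function of the states it has seen. Let $z_t^\pi$ be its state-input pair under the same disturbances, which depends only on $w_1,\dots,w_{t-1}$. The regret against a class $\Pi$ is
\begin{equation}\label{eq:regret}
R=\sum_{t=1}^Tc_t(z_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(z_t^\pi).
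\end{equation}

Without dynamics, the best possible regret is given by sequential Rademacher complexity \citep{rakhlin2015}. With dynamics, most work fixes a class of stable linear policies and bounds the regret uniformly over a family of systems. \citet{xu2026} asked for a theory that takes both the system and the class as given: when is sublinear regret possible, and which quantity determines the optimal rate?

To the best of our knowledge, existing general bounds match only up to factors that depend on the system. Such a factor hides the whole effect of the dynamics, and it can be a power of $T$. The two natural candidates for an answer both fail. One is the sequential Rademacher complexity of the policies' trajectories. The other is the regret of a game in which each change of policy is charged the least cost of steering onto the new trajectory. For a scalar integrator in Section~\ref{sec:finite}, these are of order $T^{1/2}$ and at least $T^{7/8}$, while the minimax regret is of order $T^{3/4}$.

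We give an answer with no system-dependent factor. Call a sequence of linear costs \emph{locked} at round $s$ if no input chosen after round $s$ can change its total. We define a complexity $\Rad_T$ by attaching a random sign to one locked sequence per round, subject to a common budget on their squared sizes. For $G$-Lipschitz costs, the minimax regret $R_T^*$ satisfies
\begin{equation}\label{eq:main}
\frac{G\,\Rad_T}{6\sqrt{\log(2T)}}\ \le\ R_T^*\ \le\ 80\,G\sqrt{\log(2T)}\;\Rad_T
\end{equation}
for every system, disturbance set, policy class and horizon. For finite classes we express $\Rad_T$ through linear-quadratic (LQ) control problems, although the costs of the game are not quadratic. The upper bound in \eqref{eq:main} is proved by duality and is not an efficient algorithm. We complement it with an explicit controller for finite classes, which is near-optimal whenever one LQ weighting suits the whole class.

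\section{Related Work}
We discuss four lines of research and indicate the techniques we take from them.

\subsection{Online Control with Linear Policies}
\citet{agarwal2019} obtain $\widetilde O(\sqrt T)$ regret against strongly stable linear policies. \citet{kumar2023} and \citet{brahmbhatt2025} improve the dependence on the stability margin, and \citet{hebbar2026} study steady-state benchmarks. For known quadratic costs, \citet{foster2020} obtain polylogarithmic regret by an analysis based on LQ value functions. These guarantees concern particular classes and are stated in terms of stability parameters.

\subsection{General Policy Classes}
\citet{bhatia2020} bound the minimax regret under general dynamics by a sequential complexity plus a stability term, and construct instances that require each term. The closest work is that of \citet{xu2026}, whose counterfactual tracking method steers the system toward a reference built from simulated policy trajectories. It handles nonlinear policies and some systems that cannot be stabilized. Our upper bounds also track such a reference. The new steps are to let corrections from different rounds cancel, to choose each correction in view of those already under way, and to certify these choices by a matching adversary.

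\subsection{OCO with Memory and Switching Costs}
\citet{anava2015} handle losses with memory by keeping the decisions stable, and \citet{altschuler2018} give tight bounds for experts with switching costs. Under a movement budget, \citet{wang2021} prove a lower bound by holding a linear loss fixed while the player has moved little, and combining epochs by the orthogonal technique of \citet{abernethy2008}. \citet{kumar2023} attach one random sign to a block of losses that depend only on decisions already made. Our adversary also adds up persistent losses in root mean square. Here the persistence is dictated by the adjoint system, and the blocks may overlap.

\subsection{Sequential Complexities}
We use minimax duality as in \citet{abernethy2009}, and symmetrization for constrained adversaries as in \citet{rakhlin2011}. Our martingale estimates follow arguments of \citet{davis1970} and \citet{pinelis1994}, which we reproduce in the form needed. The greedy rule has the square-root weights of AdaGrad \citep{duchi2011}, and its analysis is a dual-fitting argument of the kind used in online covering \citep{buchbinder2009}.

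\section{Main Results}
Norms are Euclidean, logarithms are natural, and $L=\log(2T)$. We write $M_t=[A_t\ B_t]$. The minimax regret $R_T^*$ is the infimum over players of the supremum of $\E R$ over sequences $(c_t,w_t)_{t\le T}$. Players may be randomized, with integrable inputs.

\begin{assumption}\label{ass:cost}
Each $c_t:\R^{n+m}\to\R$ is convex and $G$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:diam}
The supremum $D$ of $\|z_t^\pi-z_t^{\pi'}\|$ over $t\le T$, $\pi,\pi'\in\Pi$ and all disturbance sequences is finite.
\end{assumption}
These assumptions are in force throughout. The second is necessary for finite regret, because a single linear cost with a random sign gives $R_T^*\ge GD/2$. The case $D=0$ is trivial, so we take $D>0$.

\begin{definition}
A \emph{continuation} of $v\in\R^{n+m}$ from round $s$ is a sequence $(k_s,\dots,k_T)$ in $\R^{n+m}$ such that $k_s=v$ and the state part of $k_{t+1}$ is $M_tk_t$ for $s\le t<T$. These sequences form an affine space $\K_s(v)$.
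\end{definition}
The difference of two trajectories driven by the same disturbances is a continuation from every round.

\begin{definition}
A stream $y=(y_s,\dots,y_T)$ of vectors in $\R^{n+m}$ is \emph{locked at $s$} if $\sum_{t\ge s}\ip{y_t}{k_t}=0$ for all $k\in\K_s(0)$. Its \emph{costate} is the unique vector $p$ such that
\begin{equation}\label{eq:lock}
\sum_{t=s}^T\ip{y_t}{k_t}=\ip{p}{v}\qquad\text{for all $v$ and all }k\in\K_s(v).
\end{equation}
\end{definition}
Locked streams can be read off the adjoint recursion $q_T=y_T$, $q_t=y_t+M_t^\top q^x_{t+1}$, where superscripts denote state and input parts. Backward induction gives
\[
\sum_{t\ge s}\ip{y_t}{k_t}=\ip{q_s}{k_s}+\sum_{t>s}\ip{q_t^u}{k_t^u}.
\]
Thus $y$ is locked exactly when $q_t^u=0$ for all $t>s$, and then $p=q_s$.

\begin{definition}\label{def:rad}
Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs. A \emph{tree} specifies, for each $s$, a disturbance $w_s\in\W$ depending on $\epsilon_1,\dots,\epsilon_s$, and a stream $y_s=(y_{s,t})_{t\ge s}$ locked at $s$ and depending on $\epsilon_1,\dots,\epsilon_{s-1}$. Let $p_s$ be the costate of $y_s$. The tree is \emph{admissible} if
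\[
\sum_{s=1}^t\|y_{s,t}\|^2\le1\qquad\text{for every $t$ and every sign sequence.}
\]
The \emph{adjoint Rademacher complexity} is
\[
\Rad_T=\sup_{\text{admissible trees}}\ \E\sup_{\pi\in\Pi}\sum_{s=1}^T\epsilon_s\ip{p_s}{z_s^\pi}.
\]
\end{definition}
No player appears in this definition. A one-round stream $(y_{s,s},0,\dots,0)$ is always locked. Allowing only these gives the ordinary sequential Rademacher complexity of the trajectories, which we denote by $\Rad_T^0$.

Fix $\pi_0\in\Pi$ and put $\delta_t^\pi=z_t^\pi-z_t^{\pi_0}$. Since $\epsilon_s$ is independent of $\ip{p_s}{z_s^{\pi_0}}$, we may replace $z_s^\pi$ by $\delta_s^\pi$ in Definition~\ref{def:rad}. We will also use
\begin{equation}\label{eq:basic}
|\ip{p_s}{\delta_s^\pi}|\le TD\max_t\|y_{s,t}\|,\qquad D/2\le\Rad_T\le T^2D .
\end{equation}
The first inequality follows from \eqref{eq:lock} and implies the last. For $\Rad_T\ge D/2$, use a single one-round stream along $z_s^\pi-z_s^{\pi'}$.

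\subsection{Lower Bound}
Algorithm~\ref{alg:adv} turns an admissible tree into an oblivious adversary. It keeps a schedule $S_1,\dots,S_T$ of cost vectors and adds one signed stream in each round. If the schedule grows too large, it starts no new streams. It always completes the streams it has begun, because a truncated stream need not be locked and could be exploited with large inputs.

\begin{algorithm}[ht]
\caption{Adversary built from an admissible tree}\label{alg:adv}
\begin{algorithmic}[1]
\STATE Set $r=\sqrt{8L}$ and $S_1=\dots=S_T=0$
\FOR{$s=1$ \textbf{to} $T$}
\STATE Set $I_s=1$ if $\max_{t\le T}\|S_t\|\le r$, and $I_s=0$ otherwise
\STATE Draw $\epsilon_s$, and set $S_t\leftarrow S_t+I_s\epsilon_sy_{s,t}$ for all $t\ge s$
\STATE After the player acts, reveal $c_s(z)=-\frac{G}{r+1}\ip{S_s}{z}$ and $w_s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\|y_{s,t}\|\le1$, we always have $\|S_t\|\le r+1$, so the costs are $G$-Lipschitz. The next two lemmas show that the player gains nothing over $\pi_0$ and that the adversary rarely stops.

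\begin{lemma}\label{lem:zero}
Every player satisfies $\E\sum_t[c_t(z_t)-c_t(z_t^{\pi_0})]=0$.
\end{lemma}
\begin{lemma}\label{lem:stop}
With probability at least $1-1/(8T^3)$, we have $I_1=\dots=I_T=1$.
\end{lemma}
\begin{theorem}\label{thm:lower}
For every system, disturbance set and policy class, $R_T^*\ge G\,\Rad_T/(6\sqrt L)$.
\end{theorem}
\paragraph{Remark} The bound holds for the given system and the given class. It uses only linear costs, and the player's inputs may be arbitrarily large.

\subsection{Upper Bound}
We first reduce the game to one against a known random sequence.

\begin{lemma}\label{lem:dual}
Let $v\ge0$. Suppose that for every finitely supported distribution of sequences $(g_t,w_t)_{t\le T}$ with $\|g_t\|\le1$ and $w_t\in\W$, the infimum over deterministic players of the expected regret for the costs $\ip{g_t}{\cdot}$ is at most $v$. Then some deterministic player has $R\le Gv$ on every sequence satisfying Assumption~\ref{ass:cost}.
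\end{lemma}

Fix such a distribution. Let $\F_s$ be generated by $(g_j,w_j)_{j\le s}$, and write $\E_s$ for expectation given $\F_s$. Let $\hat\pi\in\Pi$ be any function of the whole sequence; it will be a nearly best policy in hindsight. The information revealed in round $s$ moves the estimate of its state-input pair by
\[
\Delta_s=\E_sz_s^{\hat\pi}-\E_{s-1}z_s^{\hat\pi}.
\]
The player will correct each $\Delta_s$ along a continuation. After centering, corrections from different rounds add up in root mean square.

\begin{lemma}\label{lem:track}
Let $k_s=(k_{s,t})_{t\ge s}\in\K_s(\Delta_s)$ be $\F_s$-measurable for each $s$, and let $\alpha>0$. Some deterministic player satisfies
\[
\E\sum_{t=1}^T\ip{g_t}{z_t-z_t^{\hat\pi}}\le7\,\E\sum_{t=1}^T\Big(\alpha^2+\sum_{s\le t}\|k_{s,t}\|^2\Big)^{1/2}.
\]
\end{lemma}

The right side makes a correction cheaper in rounds that already carry other corrections. The best continuation of $\Delta_s$ therefore depends on future increments, which are unknown. We choose it greedily. Set $\lambda_{0,t}=\alpha=D/T$ and, for $s=1,\dots,T$ and $t\ge s$,
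\begin{equation}\label{eq:greedy}
k_s=\argmin_{k\in\K_s(\Delta_s)}\sum_{t\ge s}\sqrt{\lambda_{s-1,t}^2+\|k_t\|^2},\qquad
\lambda_{s,t}=\sqrt{\lambda_{s-1,t}^2+\|k_{s,t}\|^2},\qquad
y_{s,t}=\frac{k_{s,t}}{\lambda_{s,t}} .
\end{equation}
The key fact is that the vectors $y_{s,t}$ form locked streams, which account for the whole tracking error and use only a logarithmic budget.

\begin{lemma}\label{lem:greedy}
Each stream $y_s$ in \eqref{eq:greedy} is $\F_s$-measurable and locked at $s$. With $p_s$ its costate, every outcome satisfies
\[
\|y_{s,t}\|\le1,\qquad\sum_{s\le t}\|y_{s,t}\|^2\le6L,\qquad\sum_{t=1}^T\lambda_{t,t}\le D+\sum_{s=1}^T\ip{p_s}{\Delta_s}.
\]
\end{lemma}
\begin{lemma}\label{lem:sym}
These streams satisfy $\E\sum_s\ip{p_s}{\Delta_s}\le8\sqrt L\,\Rad_T+D/4$.
\end{lemma}
\begin{theorem}\label{thm:upper}
For every system, disturbance set and policy class, some deterministic player guarantees $R\le80\,G\sqrt L\,\Rad_T$ on every sequence.
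\end{theorem}
\paragraph{Remark} Theorems~\ref{thm:lower} and~\ref{thm:upper} give \eqref{eq:main}. The player is deterministic and uses one subgradient per round. Hence \eqref{eq:main} also holds for adaptive adversaries and for subgradient feedback. If a system-dependent constant is acceptable, plain tracking in the spirit of \citet{xu2026} removes the logarithm for time-invariant systems.

\begin{corollary}\label{cor:lti}
For every time-invariant system $(A,B)$ there is $C(A,B)<\infty$ such that $G\,\Rad_T^0\le R_T^*\le C(A,B)\,G\,\Rad_T^0$ for all $T$, $\W$ and $\Pi$. In particular, sublinear regret is possible if and only if $\Rad_T^0=o(T)$.
\end{corollary}

\subsection{Finite Policy Classes}\label{sec:finite}
For finite classes the supremum over trees can be eliminated. Given weights $\lambda\in(0,\infty)^T$, define the LQ cost-to-go
\[
Q_s^\lambda(v)=\min_{k\in\K_s(v)}\sum_{t\ge s}\frac{\|k_t\|^2}{\lambda_t}.
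\]
It is a positive definite quadratic form, computed by the Riccati recursion
\begin{equation}\label{eq:riccati}
Q_t^\lambda(z)=\frac{\|z\|^2}{\lambda_t}+V_{t+1}^\lambda(M_tz),\qquad V_t^\lambda(x)=\min_uQ_t^\lambda(x,u),\qquad V_{T+1}^\lambda=0 .
\end{equation}
The minimizing input is linear in $x$, and we write it as $K_t^\lambda x$. Let $\Lambda$ be the set of positive weights with sum $1$. The \emph{Riccati diameter} of $\Pi$ is
\[
\rho=\sup_{w_1,\dots,w_T}\ \sup_{\pi,\pi'\in\Pi}\ \inf_{\lambda\in\Lambda}\ \max_s\ Q_s^\lambda\big(z_s^\pi-z_s^{\pi'}\big)^{1/2}.
\]
The weights are chosen in hindsight, separately for each pair of policies and each disturbance sequence. After squaring, the inner problem is convex in $\lambda$.

\begin{theorem}\label{thm:finite}
Every class satisfies $\Rad_T\ge\rho/4$. If $|\Pi|=N<\infty$, then $\Rad_T\le\rho\sqrt{2\log N}$, and hence
\[
\frac{G\rho}{24\sqrt L}\le R_T^*\le114\,G\rho\sqrt{L\log N}.
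\]
\end{theorem}

When the weights are fixed in advance, there is a simple controller. Fix $\lambda\in\Lambda$, and let $\rho_\lambda^2$ be the supremum of $Q_s^\lambda(z_s^\pi-z_s^{\pi'})$ over rounds, pairs and disturbances. For a distribution $\mu$ on $\Pi$, write $z_t^\mu=(x_t^\mu,u_t^\mu)=\sum_\pi\mu_\pi z_t^\pi$. With $g_s\in\partial c_s(z_s)$, set
\[
F_t(\mu)=\frac{\rho_\lambda^2}{4}\sum_\pi\mu_\pi\log(N\mu_\pi)+\eta\sum_{s<t}\ip{g_s}{z_s^\mu-z_s},
\]
and play
\begin{equation}\label{eq:alg}
\mu_t\in\argmin_\mu\Big\{F_t(\mu)-\tfrac12V_t^\lambda(x_t-x_t^\mu)\Big\},\qquad u_t=u_t^{\mu_t}+K_t^\lambda(x_t-x_t^{\mu_t}).
\end{equation}
This is follow-the-regularized-leader with the cost-to-go \emph{subtracted}. It couples past and future in the same way as the risk-sensitive certainty equivalence principle of \citet{whittle1981}.

\begin{theorem}\label{thm:alg}
The minimization in \eqref{eq:alg} is convex. With $\eta=(\rho_\lambda/G)\sqrt{(\log N)/2}$, the controller guarantees $R\le G\rho_\lambda\sqrt{(\log N)/2}$.
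\end{theorem}

\paragraph{Remark} Two examples show why the dynamics must enter the complexity in this way. Consider the scalar system $x_{t+1}=x_t+b_tu_t$ with $\W=\{0\}$. The stream
\[
y_t=\tfrac12\big(1,\,-b_t(s+\ell-1-t)\big),\qquad s\le t<s+\ell,
\]
extended by zeros, is locked at $s$ with costate $(\ell/2,0)$. Its entries have norm at most $1$ when $0\le b_t\ell\le1$. Streams with disjoint supports need neither the stopping test nor the factor $r+1$ of Algorithm~\ref{alg:adv}. Below we take $G=1$ and $\lambda_t=1/T$, and write $\delta$ for the difference of the two policies' trajectories. In both examples $\Rad_T^0=\Theta(\sqrt T)$.

(i) Let $b_t=t^{-\beta}$ with $\beta\in[0,1]$. The two policies play $u_1=0$ or $u_1=1$, and zero afterwards, so $\delta_t=(1,0)$ for $t\ge2$. Inputs of size at most $1$ remove this difference in $\lceil T^\beta\rceil$ rounds, so $\rho_\lambda^2=O(T^{1+\beta})$. Disjoint streams of length $\ell=\lfloor(T/2)^\beta\rfloor$ in the second half of the game force regret $\Omega(\ell\sqrt{T/\ell})$. Thus $R_T^*=\Theta(T^{(1+\beta)/2})$, and every exponent in $[1/2,1]$ occurs with two policies. In particular, Corollary~\ref{cor:lti} fails for time-varying systems.

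(ii) Let $b_t=b=T^{-5/4}$, with policies $u\equiv0$ and $u\equiv1$, so $\delta_t=(b(t-1),1)$. Leaving the state uncorrected gives $\rho_\lambda^2\le T(1+b^2T^3)=O(T^{3/2})$. For $s\in[T/4,3T/4]$, one stream of length $\lfloor T/4\rfloor$ has $\ip{p}{\delta_s}=\Omega(T^{3/4})$. Thus $R_T^*=\Theta(T^{3/4})$. By \eqref{eq:lock}, every continuation of such a $\delta_s$ has $\sum_t\|k_t\|=\Omega(T^{3/4})$. A two-expert game that charges this price per switch has regret $\Omega(T^{7/8})$, since a price $c\in[1,T]$ gives minimax regret of order $\sqrt{cT}$ \citep{altschuler2018}.

\section{Theoretical Analysis}
The proofs follow the order of the statements.

\subsection{Proof of Lemma~\ref{lem:zero}}
The vector used in round $t$ is $S_t=\sum_{s\le t}I_s\epsilon_sy_{s,t}$. The sequence $z_t-z_t^{\pi_0}$ is a continuation from every round, so \eqref{eq:lock} gives
\begin{equation}\label{eq:swap}
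\sum_t\ip{S_t}{z_t-z_t^{\pi_0}}=\sum_sI_s\epsilon_s\ip{p_s}{z_s-z_s^{\pi_0}}.
\end{equation}
The quantities $I_s,p_s,z_s,z_s^{\pi_0}$ depend only on $\epsilon_1,\dots,\epsilon_{s-1}$ and the player's randomness. Hence each term has mean zero.

\subsection{Proof of Lemma~\ref{lem:stop}}
The function $v\mapsto\cosh(r\sqrt v)$ is convex on $[0,\infty)$, as its power series has nonnegative coefficients. Since $\|Z\pm y\|^2=\|Z\|^2+\|y\|^2\pm2\ip Zy$, the average of $\cosh(r\|Z\pm y\|)$ for given norms is largest when $Z$ and $y$ are parallel. Therefore
\[
\tfrac12\cosh(r\|Z+y\|)+\tfrac12\cosh(r\|Z-y\|)\le\cosh(r\|Z\|)\cosh(r\|y\|)\le\cosh(r\|Z\|)\,e^{r^2\|y\|^2/2}.
\]
Fix $t$ and put $Z_s=\sum_{j\le s}\epsilon_jy_{j,t}$ for $s\le t$. The process
\[
\cosh(r\|Z_s\|)\exp\Big(-\frac{r^2}2\sum_{j\le s}\|y_{j,t}\|^2\Big)
\]
is then a nonnegative supermartingale starting at $1$. By admissibility, it exceeds $e^{r^2/2}/2$ whenever $\|Z_s\|>r$. The maximal inequality gives $\Pr(\max_s\|Z_s\|>r)\le2e^{-r^2/2}=1/(8T^4)$. Until the test first fails, the schedule consists of these partial sums. A union bound over $t$ finishes the proof.

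\subsection{Proof of Theorem~\ref{thm:lower}}
Identity \eqref{eq:swap} also holds with $z^\pi$ in place of $z$. Together with Lemma~\ref{lem:zero}, this gives
\[
\E R=\frac G{r+1}\,\E\sup_\pi\sum_sI_s\epsilon_s\ip{p_s}{\delta_s^\pi}.
\]
By \eqref{eq:basic} and Lemma~\ref{lem:stop}, deleting the indicators changes the last expectation by at most $T^2D/(8T^3)\le\Rad_T/4$. The random sequence does not depend on the player, so some fixed sequence is at least as bad as the average. Taking the supremum over trees yields $R_T^*\ge3G\Rad_T/(4(r+1))$. Finally, $r+1\le4.5\sqrt L$ because $L\ge\log2$.

\subsection{Proof of Lemma~\ref{lem:dual}}
A deterministic player $U$ assigns an input to each history $(g_s,w_s)_{s<t}$. For a complete sequence $h$, its regret $R(U,h)$ is an affine function of the $T$ coordinates of $U$ indexed by the prefixes of $h$.

Let $H$ be a finite set of sequences. If the inequalities $R(U,h)\le v$, $h\in H$, had no solution, Farkas' lemma would give a distribution on $H$ under which the expected regret is a constant larger than $v$, independent of $U$. This contradicts the hypothesis. So every finite system is feasible.

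We pass to all sequences by compactness. A \emph{probe} of a history of length $t-1$ extends it with $g_t$ equal to a signed coordinate vector, zero cost vectors afterwards, and a fixed disturbance. Suppose $U$ has regret at most $v$ on all probes of all proper prefixes of $h$. Comparing with $\pi_0$ shows that, along $h$,
\[
\|z_t-z_t^{\pi_0}\|\le\sqrt{n+m}\Big(v+\sum_{s<t}\|z_s-z_s^{\pi_0}\|\Big).
\]
By induction, $\|u_t-u_t^{\pi_0}\|\le C_t$, where $C_t=\sqrt{n+m}\,(v+\sum_{s<t}C_s)$. Let $\mathcal U$ be the product, over all histories, of the closed balls defined by these bounds. It is compact by Tychonoff's theorem.

Given a finite $H$, solve the system for $H$ and all probes of its prefixes. Then reset every coordinate that is not a prefix of a member of $H$ to the center of its ball. The result lies in $\mathcal U$ and has the same regret on $H$. Thus the closed sets $\{U\in\mathcal U:R(U,h)\le v\}$ have the finite intersection property, and some $U$ lies in all of them.

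For convex costs, run $U$ on vectors $g_t\in G^{-1}\partial c_t(z_t)$, and use $c_t(z_t)-c_t(z_t^\pi)\le G\ip{g_t}{z_t-z_t^\pi}$.

\subsection{Proof of Lemma~\ref{lem:track}}
Put $\bar k_s=k_s-\E_{s-1}k_s$. Since $\E_{s-1}\Delta_s=0$ and the constraints are linear, $\bar k_s\in\K_s(\Delta_s)$. Define
\[
z_t=\E_{t-1}z_t^{\hat\pi}-\sum_{s<t}\bar k_{s,t}=\E_tz_t^{\hat\pi}-\sum_{s\le t}\bar k_{s,t}.
\]
The first expression is $\F_{t-1}$-measurable. The state part of $z_1$ is $x_1$, and the state part of $z_{t+1}$ is
\[
\E_t\big[M_tz_t^{\hat\pi}+w_t\big]-\sum_{s\le t}M_t\bar k_{s,t}=M_tz_t+w_t .
\]
So a player who chooses the input part of $z_t$ produces exactly this trajectory. As $g_t$ is $\F_t$-measurable,
\begin{equation}\label{eq:err}
\E\ip{g_t}{z_t-z_t^{\hat\pi}}\le\E\Big\|\sum_{s\le t}\bar k_{s,t}\Big\|.
\end{equation}

Fix $t$. Write $a_s=k_{s,t}$, $\lambda_s=(\alpha^2+\sum_{j\le s}\|a_j\|^2)^{1/2}$ and $\kappa=1+\sqrt2$. Then
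\begin{equation}\label{eq:davis}
\|a_s\|^2=(\lambda_s-\lambda_{s-1})(\lambda_s+\lambda_{s-1})\le\kappa(\lambda_s-\lambda_{s-1})\max\{\lambda_{s-1},\|a_s\|\}.
\end{equation}
Split $a_s=a_s'+a_s''$, where $a_s'=a_s\mathbf 1\{\|a_s\|>\lambda_{s-1}\}$. By \eqref{eq:davis}, $\sum_s\|a_s'\|\le\kappa\lambda_t$, so the centered sum of the $a_s'$ has expected norm at most $2\kappa\E\lambda_t$.

Let $Z_s=\sum_{j\le s}(a_j''-\E_{j-1}a_j'')$. Since $\lambda_{s-1}$ is $\F_{s-1}$-measurable, orthogonality of martingale increments and \eqref{eq:davis} give
\[
\E\frac{\|Z_s\|^2}{\lambda_s}\le\E\frac{\|Z_s\|^2}{\lambda_{s-1}}\le\E\frac{\|Z_{s-1}\|^2+\|a_s''\|^2}{\lambda_{s-1}}\le\E\frac{\|Z_{s-1}\|^2}{\lambda_{s-1}}+\kappa\,\E(\lambda_s-\lambda_{s-1}).
\]
Hence $\E[\|Z_t\|^2/\lambda_t]\le\kappa\E\lambda_t$, and Cauchy--Schwarz gives $\E\|Z_t\|\le\sqrt\kappa\,\E\lambda_t$. Since $2\kappa+\sqrt\kappa<7$, summing \eqref{eq:err} over $t$ proves the lemma.

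\subsection{Proof of Lemma~\ref{lem:greedy}}
The objective in \eqref{eq:greedy} is smooth, strictly convex and coercive. Its minimizer is therefore unique and $\F_s$-measurable. The gradient at the minimizer is $y_s$, and it is orthogonal to $\K_s(0)$, the direction space of $\K_s(\Delta_s)$. So $y_s$ is locked at $s$. Clearly $\|y_{s,t}\|\le1$.

Applying \eqref{eq:lock} to $k_s$ gives
\[
\ip{p_s}{\Delta_s}=\sum_{t\ge s}\frac{\|k_{s,t}\|^2}{\lambda_{s,t}}=\sum_{t\ge s}\frac{\lambda_{s,t}^2-\lambda_{s-1,t}^2}{\lambda_{s,t}}\ge\sum_{t\ge s}(\lambda_{s,t}-\lambda_{s-1,t}).
\]
Summing over $s$ and using $T\alpha=D$ proves the third inequality.

For the second, let $\mu_s$ be the law of $\hat\pi$ given $\F_s$, which has finite support. Each $z_s^\pi$ is $\F_{s-1}$-measurable, so
\begin{equation}\label{eq:mix}
\Delta_s=\sum_{\pi,\pi'}\mu_s(\pi)\mu_{s-1}(\pi')\,(z_s^\pi-z_s^{\pi'}).
\end{equation}
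On any outcome, the same combination of the vectors $z_t^\pi-z_t^{\pi'}$, $t\ge s$, is an element of $\K_s(\Delta_s)$ whose entries have norm at most $D$. Comparing the minimizer with it gives $\sum_{t\ge s}(\lambda_{s,t}-\lambda_{s-1,t})\le TD$. All these increments are nonnegative, so $\lambda_{t,t}\le\alpha+T^2D\le(2T)^3\alpha$. Using $1-1/x\le\log x$, we obtain
\[
\sum_{s\le t}\|y_{s,t}\|^2=\sum_{s\le t}\Big(1-\frac{\lambda_{s-1,t}^2}{\lambda_{s,t}^2}\Big)\le2\log\frac{\lambda_{t,t}}\alpha\le6L .
\]

\subsection{Proof of Lemma~\ref{lem:sym}}
Since $z_s^{\pi_0}$ is $\F_{s-1}$-measurable, $\Delta_s=\E_s\delta_s^{\hat\pi}-\E_{s-1}\delta_s^{\hat\pi}$. Hence $\E\ip{p_s}{\Delta_s}=\E\ip{p_s-\E_{s-1}p_s}{\delta_s^{\hat\pi}}$.

Label a binary tree of depth $T$ with random histories, starting from the empty history at the root. At a node of depth $s-1$, draw two independent samples of $(g_s,w_s)$ given its history, and append them to label its two children. Independent signs $\epsilon_1,\dots,\epsilon_T$ then select a path. The selected sequence has the original law. Given this whole sequence, the sample discarded at depth $s$ still has the conditional law of $(g_s,w_s)$ given $\F_{s-1}$.

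Let $y_s^+$ and $y_s^-$ be the streams computed at the two children of the selected node of depth $s-1$. Call the selected one $y_s$ and the discarded one $y_s'$. Put $\tilde y_s=y_s^+-y_s^-$, with costate $\tilde p_s$. Then $y_s-y_s'=\epsilon_s\tilde y_s$, and so
\begin{equation}\label{eq:sym}
\E\sum_s\ip{p_s}{\Delta_s}=\E\sum_s\epsilon_s\ip{\tilde p_s}{\delta_s^{\hat\pi}}.
\end{equation}
For fixed labels, $\tilde y_s$ is locked at $s$ and depends only on $\epsilon_1,\dots,\epsilon_{s-1}$, while $w_s$ depends only on $\epsilon_1,\dots,\epsilon_s$. It remains to enforce the budget.

Fix $t$, and let $X_s=\|y_{s,t}\|^2$ and $X_s'=\|y_{s,t}'\|^2$. Given all earlier samples along the path, these are independent and identically distributed in $[0,1]$, with some mean $\nu$. By convexity, the conditional expectation of $e^{(X_s'-2X_s)/3}$ is at most
\[
\big(1+(e^{1/3}-1)\nu\big)\big(1-(1-e^{-2/3})\nu\big)\le1,
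\]
because $e^{1/3}-1<1-e^{-2/3}$. Thus $\E\exp(\sum_s(X_s'-2X_s)/3)\le1$. Since $\sum_sX_s\le6L$, Markov's inequality gives $\Pr(\sum_sX_s'>21L)\le e^{-3L}$. By a union bound, with probability at least $1-1/(8T^2)$,
\begin{equation}\label{eq:good}
\sum_{s\le t}\|\tilde y_{s,t}\|^2\le2(6L+21L)\le64L\qquad\text{for all }t .
\end{equation}

Let $J_s$ be the indicator that $\sum_{j\le\min\{s,t\}}\|\tilde y_{j,t}\|^2\le64L$ for all $t$. It is nonincreasing in $s$ and, for fixed labels, depends only on $\epsilon_1,\dots,\epsilon_{s-1}$. The streams $J_s\tilde y_s/(8\sqrt L)$ therefore form an admissible tree. Bounding $\hat\pi$ by the supremum over $\Pi$ and averaging over labels gives
\[
\E\sum_sJ_s\epsilon_s\ip{\tilde p_s}{\delta_s^{\hat\pi}}\le8\sqrt L\,\Rad_T .
\]
On the event \eqref{eq:good}, every $J_s$ equals $1$. Outside it, removing the indicators changes the sum by at most $2T^2D$, by \eqref{eq:basic}. The expected change is at most $D/4$, and \eqref{eq:sym} completes the proof.

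\subsection{Proof of Theorem~\ref{thm:upper}}
Fix a finitely supported distribution and $\xi>0$. On each outcome, choose $\hat\pi$ with total cost within $\xi$ of the infimum over $\Pi$. By Lemmas~\ref{lem:track}, \ref{lem:greedy} and~\ref{lem:sym}, some player has expected regret at most
\[
\xi+7\,\E\sum_t\lambda_{t,t}\le\xi+7\Big(8\sqrt L\,\Rad_T+\frac{5D}4\Big)\le\xi+80\sqrt L\,\Rad_T,
\]
where we used $D\le2\Rad_T$ and $L\ge\log2$. Let $\xi\to0$ and apply Lemma~\ref{lem:dual}.

\subsection{Proof of Corollary~\ref{cor:lti}}
For a tree of one-round streams, the costs $c_s(z)=-G\epsilon_s\ip{y_{s,s}}z$ are $G$-Lipschitz and have mean zero for the player. This gives the lower bound.

For the upper bound, let $\mathcal X$ be the range of $[B,AB,\dots,A^{n-1}B]$. It is invariant under $A$ and contains every $x_s^\pi-x_s^{\pi'}$. By \eqref{eq:mix}, $[A\ B]\Delta_s\in\mathcal X$. For $x\in\mathcal X$ we have $A^nx\in\mathcal X$, so $x$ can be driven to zero in $n$ steps by inputs linear in $x$. Hence there are continuations, linear in $\Delta_s$, with $\sum_t\|k_{s,t}\|\le C'\|\Delta_s\|$, where $C'$ depends only on $(A,B)$.

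Lemma~\ref{lem:track}, with $\alpha\to0$, bounds the expected regret against $\hat\pi$ by $7C'\E\sum_s\|\Delta_s\|$. Apply identity \eqref{eq:sym} to the one-round streams $y_{s,s}=\Delta_s/\|\Delta_s\|$, taken to be zero if $\Delta_s=0$. Now $\tilde y_s/2$ is always admissible, so $\E\sum_s\|\Delta_s\|\le2\Rad_T^0$. Lemma~\ref{lem:dual} gives the claim with $C(A,B)=14C'$.

\subsection{Proof of Theorem~\ref{thm:finite}}
We begin with the upper bound on $\Rad_T$. Fix an admissible tree, a sign sequence, a policy $\pi$ and $\lambda\in\Lambda$. Apply \eqref{eq:lock} to the continuation attaining $Q_s^\lambda(\delta_s^\pi)$. Cauchy--Schwarz and admissibility give
\[
\sum_s\ip{p_s}{\delta_s^\pi}^2\le\sum_sQ_s^\lambda(\delta_s^\pi)\sum_{t\ge s}\lambda_t\|y_{s,t}\|^2\le\max_sQ_s^\lambda(\delta_s^\pi).
\]
The left side does not involve $\lambda$, so it is at most $\rho^2$ on every path. Its $s$-th term depends only on $\epsilon_1,\dots,\epsilon_{s-1}$. The exponential supermartingale therefore gives $\E\exp(\theta\sum_s\epsilon_s\ip{p_s}{\delta_s^\pi})\le e^{\theta^2\rho^2/2}$ for $\theta>0$. Summing over $\pi$ and using Jensen's inequality yields $\Rad_T\le(\log N)/\theta+\theta\rho^2/2$. The best $\theta$ gives $\rho\sqrt{2\log N}$.

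For the lower bound, fix disturbances and two policies, and let $\delta$ be the difference of their trajectories. Put $f_s(\lambda)=Q_s^\lambda(\delta_s)$ and $\rho(\delta)^2=\inf_{\lambda\in\Lambda}\max_sf_s(\lambda)$. Let $k_s$ be the unique continuation attaining $f_s(\lambda)$. It depends smoothly on $\lambda$, and the envelope theorem gives $\partial f_s/\partial\lambda_t=-\|k_{s,t}\|^2/\lambda_t^2$ for $t\ge s$.

For $\theta>0$, the function $\max_sf_s(\lambda)+\sum_t(\lambda_t+\theta/\lambda_t)$ has a minimizer $\lambda$ in $(0,\infty)^T$. Let $f=\max_sf_s(\lambda)$. By first-order optimality, there is a probability vector $\sigma$, supported on $\{s:f_s(\lambda)=f\}$, such that
\begin{equation}\label{eq:kkt}
\sum_{s\le t}\sigma_s\frac{\|k_{s,t}\|^2}{\lambda_t^2}=1-\frac\theta{\lambda_t^2}\qquad\text{for all }t .
\end{equation}
In particular $\lambda_t\ge\sqrt\theta$. Multiplying \eqref{eq:kkt} by $\lambda_t$ and summing gives $f\ge\sum_t\lambda_t-T\sqrt\theta$. By homogeneity, $\rho(\delta)^2\le f\sum_t\lambda_t\le(f+T\sqrt\theta)^2$.

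Set $y_{s,t}=\sqrt{\sigma_s}\,k_{s,t}/\lambda_t$. These streams are locked by the optimality of $k_s$. With the fixed disturbances they form a tree, which is admissible by \eqref{eq:kkt}. Moreover $\ip{p_s}{\delta_s}=\sqrt{\sigma_s}\,f$. The sum $X=\sum_s\epsilon_s\ip{p_s}{\delta_s}$ has $\E X^2=f^2$ and $\E X^4\le3f^4$, so H\"older's inequality gives $\E|X|\ge f/\sqrt3$. Restricting the supremum in Definition~\ref{def:rad} to the two policies,
\[
\Rad_T\ge\tfrac12\E|X|\ge\frac{\rho(\delta)-T\sqrt\theta}{2\sqrt3}.
\]
Let $\theta\to0$ and take the supremum over $\delta$. The regret bounds follow from \eqref{eq:main}.

\subsection{Proof of Theorem~\ref{thm:alg}}
We drop the superscript $\lambda$. Let $\Phi_t(\mu)=F_t(\mu)-\frac12V_t(x_t-x_t^\mu)$ and $\phi_t=\min_\mu\Phi_t(\mu)$. Note that $\phi_1=0$. Completing the square in the input gives
\[
H_t(\mu):=F_t(\mu)-\tfrac12Q_t(z_t-z_t^\mu)=\Phi_t(\mu)-d_t(\mu),
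\]
where $d_t(\mu)$ is a positive definite quadratic form in $u_t-u_t^\mu-K_t(x_t-x_t^\mu)$. This vector is affine in $\mu$ and vanishes at $\mu_t$.

We claim that $H_t$ is convex. If $\sum_\pi v_\pi=0$, then $\sum_\pi v_\pi z_t^\pi$ is $\|v\|_1/2$ times a difference of two mixtures. Hence $Q_t(\sum_\pi v_\pi z_t^\pi)\le\rho_\lambda^2\|v\|_1^2/4$. In the interior of the simplex, the second derivative of $F_t$ along $v$ is $\frac14\rho_\lambda^2\sum_\pi v_\pi^2/\mu_\pi\ge\rho_\lambda^2\|v\|_1^2/4$. The claim follows by continuity, and $\Phi_t=H_t+d_t$ is convex too.

For any $\mu$ and $\theta\in(0,1)$,
\[
\phi_t-\theta^2d_t(\mu)\le H_t\big((1-\theta)\mu_t+\theta\mu\big)\le(1-\theta)\phi_t+\theta H_t(\mu).
\]
Subtracting $\phi_t$, dividing by $\theta$ and letting $\theta\to0$ shows that $H_t(\mu)\ge\phi_t$. Since $x_{t+1}-x_{t+1}^\mu=M_t(z_t-z_t^\mu)$, the recursion \eqref{eq:riccati} gives
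\[
\Phi_{t+1}(\mu)=H_t(\mu)+\frac{\|z_t-z_t^\mu\|^2}{2\lambda_t}+\eta\ip{g_t}{z_t^\mu-z_t}\ge\phi_t-\frac{\eta^2G^2\lambda_t}2 .
\]
As the weights sum to $1$, we get $F_{T+1}=\Phi_{T+1}\ge-\eta^2G^2/2$. Evaluating at a point mass and using convexity of the costs,
\[
R\le\frac{\rho_\lambda^2\log N}{4\eta}+\frac{\eta G^2}2=G\rho_\lambda\sqrt{(\log N)/2}.
\]

\section{Conclusion and Future Work}
The adjoint Rademacher complexity determines the minimax regret of online control with convex Lipschitz costs, for every known linear system and every class of feedback policies, within $O(\sqrt{\log T})$ in each direction. For finite classes it reduces to a diameter defined by Riccati recursions.

We do not know whether both logarithmic factors in \eqref{eq:main} are necessary. It also remains to find an efficient controller that matches Theorem~\ref{thm:finite} when the best weights are known only in hindsight. Finally, our proofs use unconstrained inputs and benchmark policies that do not observe the costs, and removing either restriction would require new arguments.

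\end{document}
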